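\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inp}[2]{\left\langle #1,#2 \right\rangle}
\newcommand{\Exp}[1]{{\rm E}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\algname}[1]{{\small\sf #1}}
\newcommand{\alg}{{\small\sf $\alpha$-NormEC}\xspace}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{\textbf{A Short Convergence Proof for\\ Smoothed Normalization with Error Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private distributed training requires bounded client messages, and bounding the messages biases the gradient. The method \alg of Shulgin, Khirirat and Richt\'arik controls this bias by combining smoothed normalization with error feedback. Its analysis treats normalization as a contraction and proceeds through three lemmas. We give one short proof of both its non-private and its private convergence theorem, with the original constants and no auxiliary lemma. The contraction argument is replaced by a single observation: in every round, a client's gradient error is either at most $R$ or no larger than in the previous round. The proof covers all parameters allowed by the theorems, including values for which the key lemma of the original analysis is false. The same observation also removes the need for accurately initialized memory vectors.
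\end{abstract}

\section{Introduction}

In federated learning, many clients train one model while keeping their data local. Differential privacy (DP) limits what their messages reveal. It is usually obtained by bounding the norm of each message and then adding noise \citep{abadi2016deep}. The bounding step is biased, and with heterogeneous clients this bias alone can stall a gradient method.

\citet{shulgin2025smoothed} addressed the problem with \alg. Each client keeps a memory vector that follows its gradient, and transmits only normalized corrections to that vector. The server takes steps of fixed length. The main result of their paper bounds the gradient norm for smooth, non-convex objectives, with no bound assumed on gradients or on heterogeneity. It is stated without noise as their Theorem~1, and with noise as their Theorem~2.

The substance of this result is that the memory vectors stay close to the gradients. The original proof derives this from an analogy between smoothed normalization and contractive compressors. We show that it suffices to compare two step lengths. A memory vector far from its gradient moves at least as far as the gradient did, so it loses no ground. A memory vector near its gradient makes a short move, so it stays near.

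\subsection{Contributions}

\paragraph{$\bullet$ One short proof for both settings.}
Sections~\ref{sec:nonprivate} and~\ref{sec:private} state the two theorems. Appendix~\ref{app:proof} proves them together in two steps. It relies on no earlier result except the textbook quadratic upper bound for smooth functions.

\paragraph{$\bullet$ The full range of parameters.}
The theorems allow $\beta>\alpha$, and then a memory vector can overshoot its gradient. Example~\ref{ex:counter} shows that the invariant of the original proof can fail in this range. Our proof needs no extra argument for it, so the theorems are true as stated.

\paragraph{$\bullet$ Arbitrary initialization and clipping.}
Section~\ref{sec:private} records two by-products: a bound that is useful for any initial memory vectors, and a version of the theorems for clipping. The main proof depends on neither.

\section{Related Work}

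\paragraph{Smoothed normalization.}
This operator was proposed as a substitute for clipping by \citet{yang2022normalized} and \citet{bu2023automatic}. \citet{shulgin2025smoothed} inserted it into the error feedback scheme \algname{EF21} of \citet{richtarik2021ef21}. The resulting method is presented again in \citet[Chapter~5]{shulgin2026thesis}. \citet{shulgin2025first} extend it to local updates and partial participation. Their Theorem~1, specialized to our setting, has a smaller step size and a factor $3$ in the leading term. We know of no simpler proof than that of \citet{shulgin2025smoothed}. All comparisons below concern that proof, and we have not checked the proofs in the two later texts.

\paragraph{Error feedback with clipping.}
The earlier idea closest to ours comes from \algname{Clip21} \citep{khirirat2023clip21}. Its analysis distinguishes rounds in which clipping is active from rounds in which it is not, and uses that an active round reduces the error by a fixed amount. We carry this distinction over to smoothed normalization, which has no threshold of its own, by letting the error level $R$ act as one. \citet{islamov2025double} obtain private guarantees for a different method, which adds double momentum to \algname{Clip21}.

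\paragraph{Normalized steps.}
The progress of a normalized step is controlled by the error of its gradient estimate. Inequalities of this kind appear in \citet{cutkosky2020momentum}, and for error feedback in \citet{khirirat2024error} and \citet{shulgin2025smoothed}. The second step of our proof is this standard argument, followed by the variance computation that \citet{shulgin2025smoothed} also use. The new part is the first step.

\section{Preliminaries}

\subsection{Notations}

Norms and inner products are Euclidean. Clients are indexed by $i=1,\dots,n$ and rounds by $k=0,\dots,K$. The quotient $v/\norm{v}$ is read as $0$ when $v=0$.

\subsection{Problem Formulation}

The goal is an approximate stationary point of $f=\frac1n\sum_{i=1}^n f_i$, where client $i$ holds $f_i:\R^d\to\R$.

\begin{assumption}\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, each $\nabla f_i$ is $L_i$-Lipschitz, and $f\ge f^{\inf}>-\infty$.
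\end{assumption}

Put $L_{\max}=\max_i L_i$. An $L$-Lipschitz gradient implies \citep[Lemma~1.2.3]{nesterov2018lectures}
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\inp{\nabla f(x)}{y-x}+\frac L2\norm{y-x}^2\qquad\text{for all }x,y\in\R^d.
\end{equation}

\subsection{The $\alpha$-NormEC Method}

Fix $\alpha,\beta,\gamma>0$ and $x^0,g_1^0,\dots,g_n^0\in\R^d$, and set $\hat g^0=\frac1n\sum_i g_i^0$. In round $k$, client $i$ computes
\begin{equation}\label{eq:client}
\Delta_i^k=\frac{\nabla f_i(x^k)-g_i^k}{\alpha+\norm{\nabla f_i(x^k)-g_i^k}},
\qquad
g_i^{k+1}=g_i^k+\beta\Delta_i^k ,
\end{equation}
and sends $\Delta_i^k+z_i^k$. The server then computes
\begin{equation}\label{eq:server}
\hat g^{k+1}=\hat g^k+\frac\beta n\sum_{i=1}^n\left(\Delta_i^k+z_i^k\right),
\qquad
x^{k+1}=x^k-\gamma\frac{\hat g^{k+1}}{\norm{\hat g^{k+1}}}.
\end{equation}
In the non-private setting, $z_i^k=0$. In the DP setting, the $z_i^k$ are independent, have mean zero, and satisfy $\Exp{\|z_i^k\|^2}\le\sigma_{\rm DP}^2$. Thus $\sigma_{\rm DP}^2$ is the variance of the whole vector, as in the proof of \citet[Lemma~3]{shulgin2025smoothed}. For Gaussian noise with covariance $s^2I_d$, it equals $ds^2$.

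\section{$\alpha$-NormEC in the Non-private Setting}\label{sec:nonprivate}

Both theorems assume that some number $R$ satisfies
\begin{equation}\label{eq:params}
\max_i\norm{\nabla f_i(x^0)-g_i^0}\le R,
\qquad
\frac{\beta}{\alpha+R}\le1,
\qquad
L_{\max}\gamma\le\frac{\beta R}{\alpha+R}.
\end{equation}
The hypotheses of \citet{shulgin2025smoothed} are the special case in which the first inequality is an equality and the second is strict.

\begin{theorem}[Non-private setting]\label{thm:nonprivate}
Under Assumption~\ref{as:smooth} and \eqref{eq:params}, the iterates of \eqref{eq:client}--\eqref{eq:server} with $z_i^k=0$ satisfy
\[
\min_{0\le k\le K}\norm{\nabla f(x^k)}\le\frac{f(x^0)-f^{\inf}}{\gamma(K+1)}+2R+\frac L2\gamma .
\]
\end{theorem}

\paragraph{Proof outline.}
For a fixed client, consider the distance from memory to gradient before and after the update in round $k$:
\begin{equation}\label{eq:re}
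r_k=\norm{\nabla f_i(x^k)-g_i^k},\qquad e_k=\norm{\nabla f_i(x^k)-g_i^{k+1}}.
\end{equation}
If $r_k\le R$, the memory moves toward the gradient by at most $R$, so $e_k\le R$. If $r_k>R$, it moves by at least $L_{\max}\gamma$ and does not overshoot. The gradient has moved by at most $L_{\max}\gamma$ since the previous round, so $e_k\le e_{k-1}$. Hence $e_k\le R$ throughout, and the method is normalized gradient descent with gradient error at most $R$.

\paragraph{Comparison with the original proof.}
\citet{shulgin2025smoothed} reach $e_k\le R$ in three stages. They express the update through the factor $|1-\beta/(\alpha+r_k)|$ (their Lemma~1). They then argue by induction that $r_k\le R$ (their Lemma~2). A further estimate passes from $r_k$ to $e_k$. The last two stages both rest on the contraction estimate
\begin{equation}\label{eq:contraction}
\left|1-\frac{\beta}{\alpha+r}\right|r\le\left(1-\frac{\beta}{\alpha+R}\right)R\qquad\text{for }0\le r\le R.
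\end{equation}
We bound $e_k$ directly, and need neither \eqref{eq:contraction} nor the invariant $r_k\le R$.

Estimate \eqref{eq:contraction} is valid when $\beta\le\alpha$, because its left side is then increasing in $r$. This covers the parameter choices in the two corollaries of that paper. Under the hypotheses of the theorems, however, both the estimate and the invariant can fail.

\begin{example}\label{ex:counter}
Let $d=1$, $n=2$ and $f_1(x)=f_2(x)=x^2/2$. Start from $x^0=9$, $g_1^0=8$ and $g_2^0=0$, so that $R=9$ and $L_{\max}=1$. The parameters $\alpha=1$, $\beta=8$, $\gamma=7$ are admissible, since $\beta/(\alpha+R)=0.8$ and $\gamma\le7.2$. One round gives $g_1^1=12$, $g_2^1=7.2$ and $x^1=2$. For the first client, $e_0=3$ exceeds the value $1.8$ promised by \eqref{eq:contraction}, and $r_1=10>R$.
\end{example}

\section{$\alpha$-NormEC in the DP Setting}\label{sec:private}

The bound $e_k\le R$ uses only the length of the server's steps, and not their direction. It therefore holds for every realization of the noise, and the private theorem costs one more line. No conditioning on the past is required.

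\begin{theorem}[DP setting]\label{thm:private}
Under Assumption~\ref{as:smooth} and \eqref{eq:params}, the iterates of \eqref{eq:client}--\eqref{eq:server} satisfy
\[
\min_{0\le k\le K}\Exp{\norm{\nabla f(x^k)}}\le\frac{f(x^0)-f^{\inf}}{\gamma(K+1)}+2R+\frac L2\gamma+2\beta\sigma_{\rm DP}\sqrt{\frac{K+1}{n}} .
\]
\end{theorem}

Theorem~2 of \citet{shulgin2025smoothed} is stated without the factor $1/\sqrt n$. The stronger form above is the one that appears in their appendix.

\paragraph{Arbitrary initialization.}
The term $2R$ is small only if each $g_i^0$ is already close to $\nabla f_i(x^0)$. But if the memory moves strictly faster than the gradient, the same two cases show that it catches up from any starting point.

\begin{corollary}[Arbitrary initialization]\label{cor:init}
Let Assumption~\ref{as:smooth} hold with $L_{\max}>0$, and put $R_0=\max_i\norm{\nabla f_i(x^0)-g_i^0}$. For any $\gamma>0$, the choice $\alpha=2L_{\max}\gamma$, $\beta=4L_{\max}\gamma$ gives
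\begin{align*}
\min_{0\le k\le K}\Exp{\norm{\nabla f(x^k)}}
&\le\frac{f(x^0)-f^{\inf}+R_0^2/L_{\max}}{\gamma(K+1)}+\left(4L_{\max}+\frac L2\right)\gamma\\
&\quad+8L_{\max}\gamma\,\sigma_{\rm DP}\sqrt{\frac{K+1}{n}} .
\end{align*}
\end{corollary}

For example, without noise, $\gamma\propto(K+1)^{-1/2}$ yields the rate $\cO(1/\sqrt K)$ even from $g_i^0=0$.

\paragraph{Clipping.}
The proof of the theorems uses little about the operator. It needs that a memory vector at distance $r$ moves toward the gradient by $h(r)\ge0$, where $h$ is nondecreasing, $h(r)\le r$ for $r\ge R$, and $h(R)\ge L_{\max}\gamma$. If $\Delta_i^k$ is obtained by clipping at level $\tau$ and $\beta=1$, then $h(r)=\min\{r,\tau\}$. So both bounds also hold for \algname{Clip21} with the normalized server step \eqref{eq:server}, provided that $R$ bounds the initial errors and $L_{\max}\gamma\le\min\{R,\tau\}$.

\section{Conclusion}

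The guarantees for \alg follow from the fact that a distant memory vector keeps pace with its gradient. Measuring the error after the client's update turns this fact into a proof that is shorter than the contraction argument and valid for all admissible parameters. The proof relies on exact local gradients and on server steps of bounded length. We leave open whether an equally short argument exists without these two features.

\appendix

\section{Proof of Theorems~\ref{thm:nonprivate} and~\ref{thm:private}}\label{app:proof}

The function $h(r)=\beta r/(\alpha+r)$ is increasing for $r\ge0$. By \eqref{eq:params}, we have $h(r)\le r$ for $r\ge R$, and $h(R)\ge L_{\max}\gamma$.

\paragraph{Step 1) Every memory vector stays within $R$ of its gradient.}
Fix $i$, and let $r_k=\|\nabla f_i(x^k)-g_i^k\|$ and $e_k=\|\nabla f_i(x^k)-g_i^{k+1}\|$. Update \eqref{eq:client} moves $g_i^k$ by the distance $h(r_k)$ in the direction of $\nabla f_i(x^k)-g_i^k$, so $e_k=|r_k-h(r_k)|$.
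\begin{itemize}
\item If $r_k\le R$, then $r_k$ and $h(r_k)\le h(R)$ both lie between $0$ and $R$. Hence $e_k\le R$.
\item If $r_k>R$, then $k\ge1$ and $L_{\max}\gamma\le h(r_k)\le r_k$. Also $r_k\le e_{k-1}+L_{\max}\gamma$, because $\|x^k-x^{k-1}\|\le\gamma$. Hence $e_k=r_k-h(r_k)\le e_{k-1}$.
\end{itemize}
By induction, $e_k\le R$ for all $k$.

\paragraph{Step 2) Sum the decrease of $f$.}
By \eqref{eq:client} and \eqref{eq:server},
\[
\hat g^{k+1}=\frac1n\sum_{i=1}^n g_i^{k+1}+N^k,\qquad\text{where}\quad N^k=\frac\beta n\sum_{l=0}^k\sum_{i=1}^n z_i^l .
\]
Step~1 therefore places $\hat g^{k+1}$ within $\rho_k=R+\|N^k\|$ of $\nabla f(x^k)$. Using this twice, and then \eqref{eq:smooth}, we get
\[
\norm{\nabla f(x^k)}-2\rho_k
\le\norm{\hat g^{k+1}}-\rho_k
\le\inp{\nabla f(x^k)}{\frac{\hat g^{k+1}}{\norm{\hat g^{k+1}}}}
\le\frac{f(x^k)-f(x^{k+1})}{\gamma}+\frac L2\gamma .
\]
The chain also holds when $\hat g^{k+1}=0$. Averaging over $k$ gives
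\[
\frac1{K+1}\sum_{k=0}^K\norm{\nabla f(x^k)}\le\frac{f(x^0)-f^{\inf}}{\gamma(K+1)}+2R+\frac L2\gamma+\frac2{K+1}\sum_{k=0}^K\norm{N^k}.
\]
Without noise, $N^k=0$ and Theorem~\ref{thm:nonprivate} follows. With noise, variances of independent centered vectors add, so $\Exp{\|N^k\|}\le(\Exp{\|N^k\|^2})^{1/2}\le\beta\sigma_{\rm DP}\sqrt{(K+1)/n}$. Taking expectations proves Theorem~\ref{thm:private}. \qed

\section{Proof of Corollary~\ref{cor:init}}

Let $\lambda=L_{\max}\gamma$. For the given $\alpha$ and $\beta$, we have $h(2\lambda)=2\lambda$, and $h(r)\le r$ for $r\ge2\lambda$. Splitting into the two cases of Step~1 at the level $2\lambda$ gives
\[
e_k=|r_k-h(r_k)|\le\max\{2\lambda,\ r_k-2\lambda\}.
\]
Since $r_0\le R_0$ and $r_k\le e_{k-1}+\lambda$ for $k\ge1$, induction yields $e_k\le b_k$, where $b_k=\max\{2\lambda,\ R_0-(k+1)\lambda\}$. Moreover,
\[
\sum_{k=0}^K b_k\le2\lambda(K+1)+\int_0^{R_0/\lambda}(R_0-\lambda t)\,dt=2\lambda(K+1)+\frac{R_0^2}{2\lambda}.
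\]
Now apply Step~2 with $\rho_k=b_k+\|N^k\|$. The term $2R$ is replaced by $4\lambda+R_0^2/(\lambda(K+1))$, and substituting $\beta=4\lambda$ in the noise term gives the stated bound. \qed

\end{document}
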